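# Exact, Specification-Independent Input Selection for Interval Abstractions: Exponential Lower Bounds and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many actions are needed to replace the continuous input set in an interval abstraction of a stochastic system. We consider additive inputs, rectangular partitions with $N$ cells, and additive noise whose coordinates are independent with a continuous, symmetric, unimodal density $f$ on $[-r,r]$. Dutreix, Huh and Coogan compute the winning components of such an abstraction by passing to a finite-action model on the same cells, built without reference to the omega-regular specification. We bound the size of any such model that preserves the components exactly. In fixed dimension, $2^{O(N)}$ actions per cell always suffice. If $f(r)<f(0)/2$, polynomially many suffice for every sufficiently fine abstraction. If $f(r)>f(0)/2$ and $f$ is $C^2$ with $f'<0$ on $(0,r)$, a fixed planar system has arbitrarily fine abstractions that require $2^{\Omega(N)}$ actions, even when the actions may carry arbitrary probability intervals. For Gaussian noise, the threshold is truncation at $\sqrt{2\ln 2}$ standard deviations. Under tighter truncation, we show that even uniform grids require superpolynomially many actions. Finally, for the bistable switch studied by those authors, we show that preserving the best-case winning component on fine dyadic grids requires superpolynomially many inputs.

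## 1. Introduction

Finite abstractions turn controller synthesis for a continuous stochastic system into a problem on a finite graph. A common choice is the *Bounded-parameter Markov Decision Process* (BMDP) [2, 3], whose states are the cells of a partition and whose transition probabilities lie in intervals. A BMDP has finitely many actions, whereas physical inputs often range over a continuum.

Dutreix, Huh and Coogan [1] address this mismatch for $\omega$-regular objectives. They abstract a continuous-input system by a *Controlled Interval-valued Markov Chain* (CIMC), and reduce the search for its winning components to a search in a BMDP on the same cells [1, Fact 4 and Algorithm 5]. The actions of this BMDP are selected from the transition bounds alone, so one selection is meant to serve every labeling and automaton. The selection enumerates sets of transitions that can be switched off together, and its cost is combinatorial. The authors note that it may return more actions than necessary, because one input can accommodate several sets. We determine how much can be saved.

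The closest positive result is due to Delimpaltadakis et al. [4]. For finite-horizon rewards, they show that the vertices of a polytopic action set suffice when the transition bounds are affine in the action, or suitably convex and concave. The bounds in [1] generally lack this structure. Approximation by quantized actions is studied in [5]. Majumdar et al. [6] discretize the inputs in advance and compute winning regions from the supports of the transitions. The reductions of BMDPs to stochastic games in [7, 8] create exponentially many choices for the *adversary*, whereas our bounds concern the *controller*. Convergence under partition refinement, a separate question, is examined in [9]. We know of no earlier lower bound for the reduction in [1].

The answer depends on a comparison of two quantities. Suppose the reachable set of a cell has width $\rho$ in some coordinate. This makes the upper transition bounds exceed one, in total, by about $\rho f(0)$. The transitions that may be switched off lie at the two edges of the noise support and weigh at most about $2\rho f(r)$. If the excess is larger, they can all be switched off together. Otherwise a knapsack constraint appears, and its weights vary with the input.

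For the systems and $N$-cell partitions of Section 3, our contributions are the following.

- We give exact input selections with $2^{O(N)}$ inputs per cell in fixed dimension. The number is polynomial if $f(r)<f(0)/2$ and the abstraction is fine enough, or if the noise is uniform and the input set is a box (Theorem 1).
- For every $C^2$ density with $f'<0$ on $(0,r)$ and $f(r)>f(0)/2$, we prove a matching $2^{\Omega(N)}$ lower bound in the plane. It holds for every BMDP on the same cells, on partitions obtained by the halving rule of [1]. With fewer selected inputs, a guaranteed satisfaction probability of 1 drops to 0 for some labeling (Theorem 2).
- For truncated Gaussians in this range, we prove a stretched-exponential lower bound on uniform grids (Theorem 2). For input selections and the best-case component, we obtain the same bound for the case study of [1] on dyadic grids (Theorem 3).

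Our exchange argument is the classical summability obstruction for threshold functions [10, 11]. The uniform-grid results require fine approximation by signed sums of Gaussian samples. For this we use the Fourier approach that Bettin, Molteni and Sanna [12] applied to signed harmonic sums, together with a test polynomial in the style of Borwein, Erdélyi and Kós [13].

Section 2 gives preliminaries and Section 3 states the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the case study, and Section 7 concludes.

## 2. Preliminaries

Let $\mathcal P$ be a finite set of cells. A *row* is a pair of maps $\check T\le\hat T$ from $\mathcal P$ to $[0,1]$ with $\check T(\mathcal P)\le1\le\hat T(\mathcal P)$, where $\hat T(Y)=\sum_{q\in Y}\hat T(q)$ and similarly for $\check T$. A distribution between $\check T$ and $\hat T$ is *feasible*. We write
$$\mathrm{On}=\{q:\check T(q)>0\},\qquad \mathrm{Pos}=\{q:\hat T(q)>0\}.$$
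Cells in $\mathrm{On}$ are *on*, and cells in $\mathrm{Pos}\setminus\mathrm{On}$ are *undecided*.

A BMDP assigns to each cell finitely many actions, each with a row. A CIMC has a row for each cell and each input in a set $U$.

Given a labeling of the cells and a Deterministic Rabin Automaton (DRA), the product has states $\langle Q,s\rangle$. When the system moves to a cell, the automaton reads the label of that cell. A set of product states is *accepting* if, for some Rabin pair, it meets the set to be visited infinitely often and misses the set to be visited finitely often.

A memoryless policy picks an action at each product state, and a memoryless adversary then picks a feasible distribution there. The run of the resulting Markov chain is almost surely accepted if and only if every reachable bottom strongly connected component (BSCC) is accepting.

**Definition 1 (Winning Components [1]).** The *greatest permanent winning component* $(WC)^G_P$ consists of the product states from which some memoryless policy gives almost sure acceptance under every memoryless adversary. The *greatest winning component* $(WC)^G_L$ is defined with "some" in place of "every".

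**Definition 2 (Confinement).** A row *can be confined to* $Y$ if some feasible distribution is concentrated on $Y$. It *stays in* $Y$ if every feasible distribution is. It *must hit* $Y$ if it cannot be confined to $\mathcal P\setminus Y$.

**Lemma 1.**

*(a) A row can be confined to $Y$ if and only if $\mathrm{On}\subseteq Y$ and $\hat T(Y)\ge1$.*

*(b) In that case, if $\check T(\mathcal P)<1$ or $\check T=\hat T$, some feasible distribution has support exactly $Y\cap\mathrm{Pos}$.*

*(c) Suppose $\mathbf 1_Y+\mathbf 1_{Y'}=\mathbf 1_Z+\mathbf 1_{Z'}$. A row that can be confined to $Y$ and to $Y'$ can be confined to $Z$ or to $Z'$. A row that must hit $Y$ and must hit $Y'$ must hit $Z$ or must hit $Z'$.*

*Proof.* The conditions in (a) are clearly necessary. If they hold, restrict $\check T+s(\hat T-\check T)$ to $Y$ and choose $s\in[0,1]$ so that the total mass is one. If $\check T(\mathcal P)<1$, then $s>0$, which gives (b). The case $\check T=\hat T$ is immediate.

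For (c), we have $\mathrm{On}\subseteq Y\cap Y'=Z\cap Z'$ and $\hat T(Z)+\hat T(Z')\ge2$. This proves the first assertion. The second is its contrapositive, applied to the complements with the two pairs exchanged. ∎

## 3. Problem Formulation

We consider the system
$$x[k+1]=\mathcal F(x[k])+u[k]+w[k] \tag{1}$$
on a box $D\subset\mathbb R^n$, with inputs in a compact set $U$. A nonzero mean of the noise is absorbed into $\mathcal F$.

**Assumption 1.** The coordinates of $w[k]$ are independent with a common even density $f$. This density vanishes outside $[-r,r]$ and is positive, continuous and nonincreasing on $[0,r]$.

**Assumption 2.** The partition $\mathcal P$ of $D$ consists of $N$ boxes with nonempty interiors. Each cell $Q$ has a possibly degenerate box $R_Q\supseteq\mathcal F(Q)$ with $R_Q+U+[-r,r]^n\subseteq D$.

The CIMC abstraction $\mathcal C$ of [1, Fact 3] has the rows
$$\check T(Q,u,q)=\min_{s\in R_Q+u}\Pr(s+w\in q),\qquad \hat T(Q,u,q)=\max_{s\in R_Q+u}\Pr(s+w\in q). \tag{2}$$
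Both bounds factor over the coordinates. In each coordinate, the maximum is attained at the point closest to the center of $q$.

If the lower bounds of a row sum to one, all points $s$ give the same distribution, so $\check T=\hat T$. Hence Lemma 1(b) applies to every row of $\mathcal C$. When the sides of $R_Q$ are shorter than $2r$, a cell is on if and only if it meets the *core*
$$\bigcap_{s\in R_Q+u}\big(s+(-r,r)^n\big).$$
We identify a set of cells with its union.

**Definition 3 (Equivalent BMDP).** A BMDP on $\mathcal P$ is *$P$-equivalent* to $\mathcal C$ if the two products have the same $(WC)^G_P$ for every labeling and every DRA. *$L$-equivalence* is defined likewise with $(WC)^G_L$. The *width* of a BMDP is its largest number of actions at a cell. An *input selection* is a BMDP whose actions are inputs in $U$ with the rows (2).

**Problem 1:** *Determine the least widths $\kappa_P(\mathcal C)$ and $\kappa_L(\mathcal C)$ of BMDPs that are, respectively, $P$-equivalent and $L$-equivalent to $\mathcal C$.*

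Our upper bounds are attained by input selections. The lower bounds of Section 5 allow arbitrary rows.

## 4. UPPER BOUNDS ON THE NUMBER OF ACTIONS

### 4.1. A SUFFICIENT CONDITION FOR EQUIVALENCE

Following [1], an *overlap* of a cell is a maximal set of inputs on which $\mathrm{On}$ and $\mathrm{Pos}$ are constant.

**Lemma 2.** *Suppose an input selection has the following property. For every cell, input $u$ and set $Y\subseteq\mathcal P$, some selected input in the overlap of $u$ agrees with $u$ on whether its row can be confined to $Y$. Then the selection is $P$-equivalent and $L$-equivalent to $\mathcal C$.*

*Proof.* The components of the selection are contained in those of $\mathcal C$. We prove the reverse inclusions.

For $(WC)^G_L$, fix a policy and an adversary. At each product state, apply the hypothesis with $Y$ the support of the chosen distribution. By Lemma 1(b), the selected input admits the same support. The graph of the Markov chain is therefore unchanged.

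For $(WC)^G_P$, let the policy $\mu$ win from $v$ against all adversaries. Let $\Gamma$ be the graph of product transitions with positive upper bound under $\mu$, and let $V_0$ be the set reachable from $v$ in $\Gamma$. Call a nonempty subset of $V_0$ *bad* if it induces a strongly connected subgraph and is not accepting. We use two observations.

First, the union of two intersecting bad sets is bad, since a Rabin pair satisfied by the union is satisfied by one of the two sets. This is the closure property behind memoryless strategies in Rabin games [14].

Second, every bad set $C$ contains a state whose row cannot be confined to $C$. Otherwise, by Lemma 1(b), an adversary could retain all edges of $\Gamma$ except those leaving $C$. This would make $C$ a reachable non-accepting BSCC.

As long as $V_j$ contains a bad set, choose a maximal one $C_j$. Choose $v_j\in C_j$ whose row cannot be confined to $C_j$, and put $V_{j+1}=V_j\setminus\{v_j\}$. Now replace each input of $\mu$ by a selected input in the same overlap. At $v_j$, use one whose row cannot be confined to $C_j$.

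Suppose that some adversary of the new policy produces a reachable non-accepting BSCC $C$. Then $C$ is bad, so it contains a removed state. Let $v_j$ be the first such state. Then $C\cup C_j$ is a bad subset of $V_j$, and maximality gives $C\subseteq C_j$. The adversary has thus confined the row of $v_j$ to $C_j$, a contradiction. ∎

### 4.2. INPUT SELECTION

**Theorem 1.** *Under Assumptions 1 and 2, there is a $P$- and $L$-equivalent input selection whose width is at most:*

*(a) $2^{d+1}(8N+1)^n$, where $d\le N$ bounds the number of undecided cells in a row;*

*(b) $(8N+1)^n$, if $f(r)<f(0)/2$ and all cells and all boxes $R_Q$ have sides at most $h_0$, where $h_0>0$ depends only on $f$;*

*(c) $(32N+6)^n$, if $f$ is uniform and $U$ is a box.*

*Proof.* Membership of a cell in $\mathrm{On}$ and $\mathrm{Pos}$ is decided by comparing each $u_i$ with four numbers. Hence each cell has at most $(8N+1)^n$ overlaps. We verify the hypothesis of Lemma 2 in each case.

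(a) For each overlap and each $Y$ with $\mathrm{On}\subseteq Y\subseteq\mathrm{Pos}$, select an input of the overlap with $\hat T(Y)\ge1$ and one with $\hat T(Y)<1$, whenever they exist.

(b) Choose $h=h_0\le r/3$ with $2f(2h)\ge f(0)+2f(r-h)$. We show that $\hat T(\mathrm{On})\ge1$ in every row. Confinement to $Y$ is then equivalent to $\mathrm{On}\subseteq Y$, so one input per overlap suffices.

Translate coordinates so that $R_Q+u=\prod_i[-\rho_i/2,\rho_i/2]$. For a cell $q$, let $s(q)$ be a vertex of this box whose coordinate signs agree with those of the center of $q$. For $y\in q$, we have $|y_i-s_i(q)|\le|y_i|+\rho_i/2$. If $|y_i|>h$, we have $|y_i-s_i(q)|=|y_i|-\rho_i/2$.

Bound $\hat T(q)$ below by $\Pr(s(q)+w\in q)$ and integrate over the core. This gives $\hat T(\mathrm{On})\ge\prod_iJ(\rho_i)$, where
$$
\begin{aligned}
J(\rho)&=2\int_0^hf(y+\rho/2)\,dy+2\int_h^{r-\rho/2}f(y-\rho/2)\,dy\\
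&=1+2\int_{h-\rho/2}^{h+\rho/2}f-2\int_0^{\rho/2}f-2\int_{r-\rho}^rf\\
&\ge1+\rho\big(2f(2h)-f(0)-2f(r-h)\big)\ge1 .
\end{aligned}
$$

(c) We adapt the vertex argument of [4]. Each one-dimensional factor of $\hat T$ is piecewise affine with at most four breakpoints. Thus $U$ splits into at most $(16N+3)^n$ relatively open boxes, each inside an overlap, on which every function $\hat T(Y)-1$ is affine in each coordinate.

A value of this function in the open box is a combination of its vertex values with positive weights. If such a value is negative, so is a vertex value. If it is nonnegative, either a vertex value is positive or the function vanishes identically. Since there are finitely many sets $Y$, it suffices to select a point of each box sufficiently close to each of its vertices. ∎

In case (b), the feasible supports are exactly the sets between $\mathrm{On}$ and $\mathrm{Pos}$. The winning components then depend only on support information of the kind used in [6].

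## 5. LOWER BOUNDS ON THE NUMBER OF ACTIONS

Consider system (1) with
$$D=[-2r,2r]^2,\qquad U=[-r/2,r/2]^2,\qquad \mathcal F(x)=(\operatorname{sat}(x_1),0),\qquad R_Q=\mathcal F(Q), \tag{3}$$
where $\operatorname{sat}$ is the projection onto $[-r/2,r/2]$. For an integer $M$, let $\mathcal P_M$ be the uniform grid of mesh $h=r/M$. It has $16M^2$ cells. We use the specification
$$\Psi=\square(\mathsf a\rightarrow\bigcirc\mathsf b)\wedge\square\lozenge(\mathsf a\wedge\bigcirc\mathsf g).$$

**Theorem 2.** *Let $f$ satisfy Assumption 1 and be $C^2$ on $[-r,r]$, with $f'<0$ on $(0,r)$ and $f(r)>f(0)/2$. There are $c>0$ and $M_0$, depending only on $f$, such that the following hold for system (3) and all $M\ge M_0$.*

*(a) For every $N\ge32M^2$, some $N$-cell partition, obtained from $\mathcal P_M$ by repeatedly halving cells along a longest side, satisfies $\min(\kappa_P,\kappa_L)\ge2^{cN}$.*

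*(b) If $f$ is a truncated Gaussian, the grid $\mathcal P_M$ itself satisfies $\min(\kappa_P,\kappa_L)\ge\exp(h^{-c_0})$, where $c_0=1/6000$.*

*(c) In both cases, take any input selection whose width is below the stated bound. For some labeling, a policy of $\mathcal C$ satisfies $\Psi$ with worst-case probability 1 from every cell, while every policy of the selection, with or without memory, has worst-case probability 0.*

The cells and boxes $R_Q$ in part (a) are arbitrarily small. Together with Theorem 1(b), this shows that the threshold $f(r)/f(0)=1/2$ is sharp.

### 5.1. TRANSITIONS OUT OF ONE CELL

We study the cell $Q_0=[0,h]^2$, for which $R_{Q_0}=[0,h]\times\{0\}$. Let $B=[-r,r+h]^2$. Its left and right columns lie over $[-r,-r+h]$ and $[r,r+h]$, and the reflection $y_1\mapsto h-y_1$ exchanges them. Let $B_{in}$ be $B$ without these two columns. Inside $B$, we subdivide only cells of these columns, and we do so symmetrically.

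Put $E(y)=\int_{r-y}^rf$ and $p_0=\int_{-h/2}^{h/2}f$. For a set $X$ of cells in the right column, define
$$A_X(t)=\frac1{E(h)}\int_Xf(y_1-h)f(y_2-t)\,dy .$$
Write $X\oplus X'$ for the union of $X$ and the reflection of $X'$. All sets $X$ below lie in a strip $|y_2|\le a$ with $a<r-h$.

Take $u=(0,t)$ with $t\in[0,h]$. To the right of the column of $Q_0$, the maximum in (2) is attained at $s_1=h$, and the upper bounds sum to $1/2$. To the left, it is attained at $s_1=0$, and they again sum to $1/2$. The column of $Q_0$ contributes $p_0$. Hence
$$\hat T(\mathcal P)=1+p_0,\qquad \hat T(B_{in})=1+p_0-2E(h),\qquad \hat T(X\oplus X')=E(h)\big(A_X(t)+A_{X'}(t)\big).$$
Moreover $\mathrm{On}\subseteq B_{in}$.

These inputs are the only ones whose rows stay in $B$. They are also the only ones whose core lies in $B_{in}\cup(X\oplus X')$, because the core is as wide as $B_{in}$ and has height $2r>2a$.

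Set $\theta=p_0/(2E(h))$. Lemma 1 now gives two criteria for the row of an input $u$ at $Q_0$.

- **(P)** It stays in $B$ and must hit $X\oplus X'$ if and only if $u=(0,t)$ with $t\in[0,h]$ and $A_X(t)+A_{X'}(t)>2\theta$.
- **(L)** It can be confined to $B_{in}\cup(X\oplus X')$ if and only if $u=(0,t)$ with $t\in[0,h]$ and $A_X(t)+A_{X'}(t)\ge2(1-\theta)$.

As $h\to0$, we have $\theta\to f(0)/(2f(r))$. By hypothesis, this limit lies in $(0,1)$.

### 5.2. CONSTRUCTION OF TANGENT SETS

We seek sets $X$ for which $A_X$ is concave and barely exceeds the threshold at a prescribed input. On uniform grids, this requires the following result, proved in the Appendix.

For a truncated Gaussian $f$ with scale $\sigma$, define the entire function
$$\varphi(x)=\frac{f(0)}h\int_{x-h/2}^{x+h/2}e^{-y^2/(2\sigma^2)}\,dy .$$
An *$h$-grid* is a set of the form $x_0+h\mathbb Z$.

**Lemma 3.** *Fix a truncated Gaussian $f$, a dimension $\nu$, and constants $\eta>0$ and $L\ge1$. The following holds for all sufficiently small $h$. Let $(v_i)$ be a family of at most $L/h$ vectors in $\mathbb R^\nu$, each of norm at most $L$. Suppose that, for each unit vector $\xi$, the family $(\langle\xi,v_i\rangle)$ contains a subfamily*
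$$\big(\alpha\varphi(x)+\beta\varphi'(x)\big)_{x\in\Lambda\cap[0,\eta]},$$
*where $\Lambda$ is an $h$-grid and $1/L\le\max(|\alpha|,|\beta|)\le L$. Then every point of norm at most $L$ is within $\exp(-h^{-1/5000})$ of a signed sum $\frac12\sum_i\pm v_i$.*

**Lemma 4.** *Under the hypotheses of Theorem 2, there are $\lambda,c'>0$ such that the following holds for large $M$. In case (a), put $\delta=2^{-c'N}$ and use a suitable $N$-cell partition of the stated kind. In case (b), put $\delta=\exp(-h^{-1/5000})$ and use $\mathcal P_M$. For each $\tau\in\{\theta,1-\theta\}$ and $t\in[0,h]$, there is a set $X_t$ as in Section 5.1 with*
$$A_{X_t}(t)>\tau,\qquad A_{X_t}(s)\le\tau+4\delta-\tfrac\lambda2(s-t)^2\quad\text{for all }s\in[0,h]. \tag{4}$$

*Proof.* We first construct a concave function that is within $O(h)$ of tangency, and then correct it.

*Coarse construction.* Let $\eta>0$ be small. Let $Z$ be a set of grid cells of the right column that lies in $|y_2|\le\eta$ and is symmetric about $y_2=0$. Let $S$ consist of the other grid cells of that column in $|y_2|\le a$, and put $\bar A=A_S+\frac12A_Z$. Choose the multiple $a$ of $h$ so that $|\bar A(0)-\tau|\le2hf(0)$. As $\eta,h\to0$, this $a$ tends, uniformly in $Z$, to the number $a_0\in(0,r)$ with $\int_{-a_0}^{a_0}f=\lim\tau$.

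If $X=S\cup Z'$ with $Z'\subseteq Z$, then for $s\in[0,h]$,
$$A_X''(s)\le f'(a-s)+f'(a+s)+2\eta\max|f''|.$$
Since $f'(a_0)<0$, we may fix $\eta$ and $\lambda>0$ so that $A_X''\le-\lambda$ for small $h$ and both values of $\tau$. By Taylor's theorem, (4) follows if $(A_X(t),A_X'(t))$ is within $\delta$ of $(\tau+2\delta,0)$.

Put $v(q)=(A_q(t),A_q'(t))$. Then
$$(A_X(t),A_X'(t))=(\bar A(t),\bar A'(t))+\tfrac12\sum_{q\subseteq Z}\pm v(q),$$
where the sum is over the cells of the final partition and the signs record membership in $Z'$. The function $\bar A$ is even and has bounded second derivative. Also $\delta\le h$ for large $M$. It therefore remains to approximate a given vector $z$ by this signed sum to within $\delta$, where $|z|\le Ch$ and $C$ depends only on $f$.

*Correction in case (b).* Let $Z$ contain all cells of the column in $|y_2|\le\eta$. A cell whose center has height $t+x$ satisfies $v(q)/h=(\varphi(x),-\varphi'(x))$. Apply Lemma 3 to these vectors, with $\eta/2$ in place of $\eta$ and with target $z/h$.

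*Correction in case (a).* The vectors $b_\pm=(f(\eta/2),\mp f'(\eta/2))$ are linearly independent. Use the maximum norm in the basis $(hb_+/2,hb_-/2)$, and fix an integer $K\ge4$ such that every possible $z$ has norm at most $K/2$. Let $Z$ consist of the $K$ cells nearest to height $\eta/2$ and their images at negative height.

Halve each of these cells along a longest side, set one half aside, and repeat with the other half, $J$ times in all. The piece $q$ set aside at step $j$ has area $2^{-j}h^2$, so
$$v(q)=2^{-j}h\big(b_\pm+O(Kh)\big).$$
The signs of the $2K$ pieces from step $j$ can therefore produce
$$2^{-j}\big((k_+,k_-)+O(K^2h)\big)$$
in our basis, for any $k_\pm\in\{-K,-K+2,\ldots,K\}$.

Suppose the remaining error before step $j$ is at most $K2^{-j}$, as it is for $j=1$. For small $h$, rounding reduces it to at most $2^{1-j}\le K2^{-j-1}$. After $J$ steps, give arbitrary signs to the leftover pieces. The Euclidean error is then $O(Kh2^{-J})\le2^{-J}$.

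Subdividing the left column symmetrically gives $16M^2+4KJ$ cells. Take $J=\lfloor(N-16M^2)/(4K)\rfloor$, which is at least $N/(9K)$ for large $M$. Perform any remaining halvings outside $B$, and put $c'=1/(9K)$. ∎

### 5.3. COUNTING THE ACTIONS

*Proof of Theorem 2.* Let $\mathcal T$ be the set of multiples of $6\sqrt{\delta/\lambda}$ in $[0,h]$. Its size is at least $(h/6)\sqrt{\lambda/\delta}$. For large $M$, this exceeds $2^{c'N/3}$ in case (a) and $\exp(h^{-c_0})$ in case (b).

For distinct $t,t'\in\mathcal T$ and every $s\in[0,h]$, inequality (4) gives
$$A_{X_t}(s)+A_{X_{t'}}(s)\le2\tau+8\delta-\tfrac\lambda4(t-t')^2<2\tau. \tag{5}$$
Take $\tau=\theta$ for criterion (P) and $\tau=1-\theta$ for criterion (L). By (4) and (5), some input meets the criterion for $X_t\oplus X_{t'}$ if and only if $t=t'$. We also have
$$\mathbf 1_{X_t\oplus X_t}+\mathbf 1_{X_{t'}\oplus X_{t'}}=\mathbf 1_{X_t\oplus X_{t'}}+\mathbf 1_{X_{t'}\oplus X_t}. \tag{6}$$

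*The bound on $\kappa_L$.* Let $\mathcal B$ be $L$-equivalent to $\mathcal C$. Consider the DRA that accepts exactly when the next cell lies in a set $Y$. Equivalence for this DRA shows that $\mathcal B$ has an action at $Q_0$ that can be confined to $Y$ if and only if $\mathcal C$ has one.

For each $t\in\mathcal T$, some action of $\mathcal B$ can therefore be confined to $B_{in}\cup(X_t\oplus X_t)$. Suppose one action served two values $t\ne t'$. By (6) and Lemma 1(c), it could be confined to $B_{in}\cup(X_t\oplus X_{t'})$ or to $B_{in}\cup(X_{t'}\oplus X_t)$. No input of $\mathcal C$ allows this. Hence $\kappa_L\ge|\mathcal T|$.

*The bound on $\kappa_P$.* Let $\mathcal B$ be $P$-equivalent to $\mathcal C$. Under input $0$, the cell $Q_0$ is on in every row of $\mathcal C$. Thus $Q_0$ can be reached almost surely from every cell, and the same holds in $\mathcal B$ by equivalence.

In $\mathcal B$, start from $W_0=\{Q_0\}$ and form $W_{j+1}$ by adding the cells with an action that must hit $W_j$. These sets exhaust $\mathcal P$, since otherwise an adversary could remain outside their union forever. We call the actions found in this way *return actions*. In $\mathcal C$, input $0$ serves as the return action.

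Label $Q_0$ by $\mathsf a$, the cells of $B$ by $\mathsf b$, and a set $G\subseteq B\setminus\{Q_0\}$ by $\mathsf g$. For such labelings, $\Psi$ is recognized by the following DRA with initial state *idle*.

- From *idle* or *hit*, move to *wait* on reading $\mathsf a$, and to *idle* otherwise.
- From *wait*, move to the sink *fail* if $\mathsf b$ is false, to *hit* if $\mathsf g$ holds, and otherwise as from *idle*.
- Accept if *hit* is visited infinitely often.

In either model, $\langle Q_0,\textit{wait}\rangle\in(WC)^G_P$ if and only if some action at $Q_0$ stays in $B$ and must hit $G$. For sufficiency, use that action at $Q_0$ and return actions elsewhere. Then *fail* is unreachable, and *hit* is reachable from every reachable state. For necessity, consider the action played at $\langle Q_0,\textit{wait}\rangle$. If it does not stay in $B$, the adversary can reach *fail*. If it can avoid $G$, the adversary can avoid *hit* forever.

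Consequently, for each $t\in\mathcal T$, some action of $\mathcal B$ stays in $B$ and must hit $X_t\oplus X_t$. No action does so for $X_t\oplus X_{t'}$ with $t\ne t'$. By (6) and Lemma 1(c), the actions for different $t$ are distinct. Hence $\kappa_P\ge|\mathcal T|$.

*Part (c).* By the same exchange argument, a selection of width below $|\mathcal T|$ misses some $t$: no selected input stays in $B$ and must hit $G=X_t\oplus X_t$.

In $\mathcal C$, apply $(0,t)$ at $Q_0$ and $0$ elsewhere. The successor of $Q_0$ always lies in $B$. The probabilities of returning to $Q_0$, and of hitting $G$ from $Q_0$, are bounded away from zero. Thus $\Psi$ holds almost surely under every adversary.

In the selection, let the adversary answer each input at $Q_0$ with a fixed distribution. It avoids $G$ when possible, and otherwise puts positive mass outside $B$. Satisfying $\Psi$ requires infinitely many uses of inputs of the second kind. There are finitely many such inputs, so each use violates $\Psi$ with probability bounded away from zero. Hence $\Psi$ has probability 0. ∎

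## 6. CASE STUDY

We now turn to the bistable switch of [1, Section 6]. With the parameters used there, it is system (1) with
$$\mathcal F(x)=\Big(0.935x_1+0.05x_2-0.3,\;\;0.9875x_2+\frac{0.05\,x_1^2}{1+x_1^2}-0.3\Big), \tag{7}$$
on $D=[0,4]^2$ with $U=[-0.05,0.05]^2$. The noise is a truncated Gaussian with $\sigma^2=0.1$ and $r=0.1$, so $f(r)/f(0)=e^{-0.05}$. Let $R_Q$ be the smallest box containing $\mathcal F(Q)$. In [1], trajectories are clipped at the boundary of $D$. This does not affect the rows considered below.

### 6.1. UNIFORM GRIDS

**Theorem 3.** *Abstract (7) on the uniform grid of mesh $h=2^{-k}$, with $k$ sufficiently large. Every $L$-equivalent input selection has at least $\exp(h^{-c_0})$ inputs at each cell $Q\subseteq[2,3]^2$, where $c_0=1/6000$.*

*Proof.* The constants in the estimates below are independent of $h$, $Q$ and the small parameter $\eta$.

*Geometry.* The map $\mathcal F$ is monotone, and the derivative of $x^2/(1+x^2)$ is at most $0.16$ on $[2,3]$. Hence the sides of $R_Q$ satisfy $0.985h\le\rho_i<h$. Write $2r/h=M+\gamma$, with $M$ an integer and $\gamma\in\{0.2,0.4,0.6,0.8\}$.

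An input $u^0$ of size $O(h)$ makes $R_Q+u^0$ concentric with a block $B_{in}$ of $M\times M$ cells. Take their center as the origin, and write inputs as $u^0+u$. Put
$$o_i=\frac{\rho_i+\gamma h}2,\qquad \Omega=\Big\{u:|u_i|\le\frac{\rho_i-\gamma h}2,\ i=1,2\Big\}.$$
The sides of $\Omega$ are at least $0.18h$, and $u^0+\Omega\subseteq U$. The core lies in $B_{in}$ exactly when $u\in\Omega$.

Along each side of $B_{in}$ lies a strip of outside cells. Index the four strips by $(i,\pm)$, according to their outward normal. In each strip, let $Z$ contain the cells centered within $\eta$ of its midpoint. Let $S$ contain the other cells centered within $a$ of its midpoint, where $a$ will be bounded away from $r$. Let $Y$ consist of $B_{in}$ and, in each strip, of $S$ and a subset of $Z$.

The sides of the core have length $2r-O(h)$, so the core lies in $Y$ only if it lies in $B_{in}$. By Lemma 1, the row can be confined to $Y$ exactly when $u\in\Omega$ and $H(u):=\hat T(Q,u^0+u,Y)\ge1$.

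For $u\in\Omega$, the one-dimensional upper bound for a block interval centered at $z$ is
$$h\,\varphi\big(\operatorname{dist}(z,[u_i-\rho_i/2,\,u_i+\rho_i/2])\big). \tag{8}$$
Since $\varphi$ is even, this function of $u_i$ is $C^1$ and piecewise $C^2$. It and its first two derivatives are $O(h)$. The strip $(i,\pm)$ has normal factor $E(o_i\pm u_i)$, with $o_i\pm u_i\in[\gamma h,\rho_i]$. Thus
$$H(u)=I_1(u_1)I_2(u_2)+\sum_\pm E(o_1\pm u_1)A_{1,\pm}(u_2)+\sum_\pm E(o_2\pm u_2)A_{2,\pm}(u_1),$$
where $I_i$ sums (8) over the block and $A_{i,\pm}$ sums the tangential factors over the chosen cells of the strip.

To evaluate $I_i$, take a grid line $b\in[h,2h]$. The intervals beyond $\pm b$ contribute in total
$$1-\sum_\pm\Big(\int_0^{b-\rho_i/2\mp u_i}f+E(o_i\pm u_i)\Big).$$
The intervals between $-b$ and $b$ contribute $2bf(0)+O(h^3)$. Since $f'(y)=O(|y|)$, we obtain
$$I_i(u_i)=1+\rho_if(0)-E(o_i+u_i)-E(o_i-u_i)+V_i(u_i), \tag{9}$$
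with $V_i=O(h^3)$ and $V_i',V_i''=O(h)$.

*Coarse construction.* Put
$$A^*=1-\frac{(\rho_1+\rho_2)f(0)}{2(o_1+o_2)f(r)} .$$
The ratio $2(o_1+o_2)/(\rho_1+\rho_2)$ lies in $[1.2,2]$, so $A^*\in[0.1,0.5]$. Let $\bar H$ be the function obtained by giving every cell of $Z$ half its weight. Choose $a$ so that the corresponding strip sums equal $A^*+O(h)$. For small $\eta$, such an $a$ exists and is bounded away from $r$.

We have $E(y)=yf(r)+O(y^2)$ and $E'(y)=f(r)+O(y)$. With (9), this gives $\bar H=1+O(h^2)$ and $\nabla\bar H=O(h)$ on $\Omega$.

For any choice of subsets, $A_{i,\pm}\le0.5+O(\eta+h)$. Since $S$ is symmetric, also $A_{i,\pm}'=O(\eta+h)$. Differentiating twice gives
$$\partial_{ii}H=-|f'(r)|\,(2-A_{i,+}-A_{i,-})+O(h),\qquad \partial_{12}H=O(\eta+h).$$
Fix $\eta$ small enough. For small $h$, every such $H$ is then strongly concave on $\Omega$, with modulus $\lambda=|f'(r)|/4$.

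*Correction.* Fix $t\in\Omega$. To each cell $q$ in the four sets $Z$, associate
$$v_q=\big(h^{-2}\hat T(q),\;h^{-1}\partial_1\hat T(q),\;h^{-1}\partial_2\hat T(q)\big),$$
evaluated at $t$. These $O(1/h)$ vectors are bounded. In the strip $(1,\pm)$, a cell centered at height $t_2+\rho_2/2+x$, with $x\in[0,\eta/2]$, has
$$v_q=\big(h^{-1}E\,\varphi(x),\;\pm E'\varphi(x),\;-E\,\varphi'(x)\big),$$
where $E$ and $E'$ are evaluated at $o_1\pm t_1$. Here $E/h\ge0.2f(r)$ and $E'\ge f(r)$. The strips $(2,\pm)$ are analogous.

Given a unit vector $\xi=(\xi_0,\xi_1,\xi_2)$, choose $i\in\{1,2\}$ maximizing $|\xi_i|$. Choose the sign so that $\xi_0$ and $\pm\xi_i$ do not have opposite signs. On that strip, the coefficient of $\varphi$ in $\langle\xi,v_q\rangle$ has modulus at least $0.1f(r)$. Hence Lemma 3 applies.

With $\delta=\exp(-h^{-1/5000})$, it yields subsets for which $(h^{-2}(H(t)-1),\,h^{-1}\nabla H(t))$ is within $\delta$ of $(2\delta,0,0)$. Therefore
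$$H(t)>1,\qquad H(u)\le1+4\delta-\tfrac\lambda2|u-t|^2\quad\text{on }\Omega .$$

An $L$-equivalent selection must contain an input whose row can be confined to this $Y$. That input lies within $\sqrt{8\delta/\lambda}$ of $u^0+t$. Since $t\in\Omega$ was arbitrary, comparing areas gives at least a constant times $h^2/\delta$ inputs. This exceeds $\exp(h^{-c_0})$ for small $h$. ∎

### 6.2. DISCUSSION

Theorems 2 and 3 show that letting one input serve several sets of transitions cannot make the reduction of [1] polynomial in general. By Theorem 2, inventing new rows does not help either. In contrast, for a Gaussian truncated at two or three standard deviations, Theorem 1(b) shows that the search over subsets can be omitted on sufficiently fine abstractions.

The lower bounds concern models that keep the same cells, serve all specifications and preserve the components of the abstraction exactly. The successful inputs in our constructions occupy very small sets. The results therefore do not rule out approximate methods, auxiliary states, or choosing inputs after the specification is known. We have not optimized $c_0$, and the uniform-grid bounds are asymptotic statements, not estimates for practical meshes.

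## 7. CONCLUSION

We bounded the number of actions needed for an exact, specification-independent reduction of a continuous-input interval abstraction to a BMDP on the same cells. For sufficiently fine planar abstractions and $C^2$ densities with $f'<0$ on $(0,r)$, the worst case is polynomial in $N$ if $f(r)<f(0)/2$ and is $2^{\Theta(N)}$ if $f(r)>f(0)/2$. For truncated Gaussians in the second range, superpolynomial growth already occurs on uniform grids.

Two questions remain open. One is the boundary case $f(r)=f(0)/2$. The other is the exact growth for system (3) on the grids $\mathcal P_M$, where our bounds are $\exp(N^{\Omega(1)})$ and, since each row has $O(M)$ undecided cells, $2^{O(\sqrt N)}$.

## Appendix: Proof of Lemma 3

Part I constructs sign patterns whose moments vanish to a controlled order. Part II uses them to show that large multiples of Gaussian samples cannot all be close to integers. Part III concludes by Fourier inversion.

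We write $\|x\|$ for the distance from $x$ to $\mathbb Z$. We use Markov's inequality: a polynomial $p$ of degree at most $\ell$ satisfies $\max_I|p'|\le(2\ell^2/|I|)\max_I|p|$ on any interval $I$.

### I. Sign patterns

**Claim.** *For integers $\ell\ge2^{24}$ and $1\le m\le\ell^{1/4}$, there are $c_1,\ldots,c_\ell\in\{-1,0,1\}$ whose moments $\mu_j=\sum_kc_kk^j$ vanish for all $0\le j<m$, but not for all $j<20m$.*

Put $\varepsilon=1/(64m^2)$ and $k_1=\ell$. As long as $k_i\ge1/\varepsilon$, set $k_{i+1}=\lfloor(1-\varepsilon)k_i\rfloor$. Then
$$e^{-4\varepsilon}k_i\le k_{i+1}\le e^{-\varepsilon}k_i .$$
Since $\varepsilon\ell\ge\ell^{1/4}$, the sequence has more than $\ln(\varepsilon\ell)/(4\varepsilon)\ge4m^2\ln\ell$ terms. It therefore has more than $\ell^{2m^2}$ subsets.

The vector of power sums of orders $0,\ldots,m-1$ of a subset takes at most $(\ell^m+1)^m\le\ell^{2m^2}$ values. Two distinct subsets thus have the same power sums. Let $(c_k)$ be the difference of their indicators.

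Put $b=10m$, and define a polynomial $\Pi$ of degree $2b-1$ by
$$\Pi(\cos^2\vartheta)=\cos^2\vartheta\,\Big(\frac{\sin b\vartheta}{b\sin\vartheta}\Big)^4 .$$
Then $\Pi(1)=1$. For $i\ge1$ and $0\le x\le e^{-\varepsilon i}$,
$$0\le\Pi(x)\le\frac{x}{b^4(1-x)^2}\le\frac1{4b^4\sinh^2(\varepsilon i/2)}\le\frac1{b^4\varepsilon^2i^2}.$$

Let $k^*$ be the largest index with $c_{k^*}\ne0$. In $\sum_kc_k\Pi(k/k^*)$, the term at $k^*$ has modulus one. The other terms have total modulus at most $\pi^2/(6b^4\varepsilon^2)<1$. The sum is nonzero, so $\mu_j\ne0$ for some $j\le2b-1$.

### II. Distance from the integers

**Claim.** *Fix $T_0>0$, and let $h$ be sufficiently small. If $g=\alpha\varphi+\beta\varphi'$ and $T=\max(|\alpha|,|\beta|)$ lies in $[T_0,\exp(h^{-1/4000})]$, then every $h$-grid $\Lambda$ satisfies*
$$\sum_{x\in\Lambda\cap[0,\eta]}\|g(x)\|^2\ge h^{-1/2}. \tag{10}$$

Constants below depend only on $f$, $\eta$ and $T_0$. Put $\ell=\lceil h^{-1/1000}\rceil$, so that $\ell^{-1000}\le h\le2\ell^{-1000}$. Let $m$ be the least positive integer with $T\le\ell^{500m}$. Then $m\le\ell^{1/4}$ and $T\ge\ell^{500m-501}$. Take $(c_k)$ from Part I, and $j<20m$ with $|\mu_j|\ge1$.

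On the complex disc of radius $2\eta+2$ about $0$, we have $|g|\le CT$. Let $p$ be the Taylor polynomial of $g$ at $0$ of degree $\ell$. Cauchy's estimates give, on $[0,\eta]$,
$$|g-p|\le CT2^{-\ell}\le\ell^{-100},\qquad |p^{(m)}|/m!\le2CT. \tag{11}$$

For a centered normal variable $\omega$ of variance $\sigma^{-2}$,
$$\varphi(x)=f(0)\,\mathbb E\Big[\cos(\omega x)\,\frac{\sin(\omega h/2)}{\omega h/2}\Big].$$
The odd derivatives of $\varphi$ vanish at $0$. For even $i\le\ell$, the bound $\sin y/y\ge1-y^2/6$ gives
$$|\varphi^{(i)}(0)|\ge f(0)\,(i-1)!!\,\sigma^{-i}\Big(1-\frac{(i+1)h^2}{24\sigma^2}\Big)\ge\frac{f(0)}{2\sigma^{i}}.$$
Hence one of $|p^{(j)}(0)|$ and $|p^{(j+1)}(0)|$ is at least $\zeta^{j+1}T$, for a constant $\zeta>0$.

Define
$$\Theta(x,y)=\sum_{k=1}^\ell c_k\,p(x+ky),\qquad \mathcal S(Y)=\max_{[0,\eta/2]\times[0,Y]}|\Theta|,$$
and put $Y_0=\ell^3h$ and $Y_1=\eta/(2\ell)$.

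For $i\in\{0,1\}$, we have $\partial_x^i\partial_y^j\Theta(0,0)=\mu_j\,p^{(i+j)}(0)$. On the rectangle of height $Y_1$, Markov's inequality shows that each differentiation multiplies the maximum by at most $4\ell^3/\eta$. Therefore
$$\mathcal S(Y_1)\ge T\Big(\frac{\zeta\eta}{4\ell^3}\Big)^{j+1}\ge T\ell^{-80m}\ge\ell^{-81}.$$
On the other hand, the vanishing moments, Taylor's theorem and (11) give
$$\mathcal S(Y_0)\le2CT\ell\,(\ell Y_0)^m\le2C\ell\,(\ell^{504}h)^m<\ell^{-81}.$$

By continuity, $\mathcal S(Y)=\ell^{-81}$ for some $Y\in[Y_0,Y_1]$. Let this maximum be attained at $(x^*,y^*)$, and put $y=h\lfloor y^*/h\rfloor$. By Markov's inequality, replacing $y^*$ by $y$ changes $\Theta$ by at most $2\mathcal S(Y)/\ell$. Moving $x^*$ by at most $\eta/(16\ell^2)$ changes it by at most $\mathcal S(Y)/4$. Hence at least $1/(\ell^3h)$ points $x\in\Lambda\cap[0,\eta/2]$ satisfy
$$\|\Theta(x,y)\|=|\Theta(x,y)|\ge\ell^{-81}/2 .$$

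Since $c_k\in\{-1,0,1\}$, each such $x$ has an index $k$ with $\|p(x+ky)\|\ge\ell^{-82}/2$. By (11), this gives $\|g(x+ky)\|\ge\ell^{-83}$. One value of $k$ serves at least $1/(\ell^4h)$ of these points, and the corresponding points $x+ky$ are distinct members of $\Lambda\cap[0,\eta]$. The sum in (10) is thus at least $\ell^{-170}/h\ge h^{-1/2}$.

### III. Fourier inversion

Let $W=\frac12\sum_i\pm v_i$ with independent fair signs, and let $|z|\le L$. Put $\delta_1=\nu^{-1/2}\exp(-h^{-1/5000})$ and
$$\mathcal K(\xi)=\prod_{k=1}^\nu\Big(\frac{\sin\pi\delta_1\xi_k}{\pi\delta_1\xi_k}\Big)^2 .$$
Fourier inversion for the tent function gives
$$\mathbb E\prod_{k=1}^\nu\Big(1-\frac{|W_k-z_k|}{\delta_1}\Big)_+=\delta_1^\nu\int_{\mathbb R^\nu}\mathcal K(\xi)\cos(2\pi\langle\xi,z\rangle)\prod_i\cos(\pi\langle\xi,v_i\rangle)\,d\xi .$$
We split the integral into three regions, with $R=\delta_1^{-\nu-2}$.

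1. On $|\xi|\le1/(8L)$, all factors are nonnegative. On the smaller ball $|\xi|\le h$, the integrand is $1-O(h)$. This region contributes at least a positive constant times $h^\nu$.
2. On $1/(8L)<|\xi|\le R$, Part II applies with $T_0=1/(8L^2)$, because $LR\le\exp(h^{-1/4000})$ for small $h$. Since $|\cos\pi x|\le e^{-\|x\|^2}$ and $\int\mathcal K=\delta_1^{-\nu}$, this region contributes at most $\delta_1^{-\nu}\exp(-h^{-1/2})$ in modulus.
3. On $|\xi|>R$, the integral of $\mathcal K$ is $O(\delta_1^{-\nu-1}/R)=O(\delta_1)$.

The last two contributions are $o(h^\nu)$, so the expectation is positive. Some choice of signs therefore satisfies $|W-z|<\sqrt\nu\,\delta_1=\exp(-h^{-1/5000})$. ∎
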